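\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}
\renewcommand{\theassumptions}{\Alph{assumptions}}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\nrm}[1]{\|#1\|_{L^2}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the likelihood ratio limit for\\ overparametrized hierarchical Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a hierarchical Archimedean copula has superfluous nodes, its true parameter lies on the boundary of the parameter space. Perreault, Tang, Pan and Reid (2024) describe the resulting limits of the likelihood ratio statistic and of the difference between the constrained maximum likelihood estimators, under the null and under local alternatives, through projections of a Gaussian vector. They assume known margins, consistent estimators, convergent local parameter spaces, differentiability in quadratic mean with non-singular information, and a log-density that is locally Lipschitz in the parameter with a square-integrable constant. Their argument invokes a general theorem whose proof rests on bracketing entropy, chaining and peeling. We give a short, self-contained proof under the same assumptions that uses none of these tools. After the local parameter space is mapped into the unit ball, one elementary comparison with Brownian motion yields both the quadratic approximation of the log-likelihood and the root-$n$ rate.
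\end{abstract}

\section{Introduction}\label{sec:intro}

Hierarchical Archimedean copulas (HACs) describe dependence by means of a tree, with one parameter for each internal node \citep{Joe}. A natural way to simplify a fitted tree is to test whether neighbouring nodes share the same parameter. Such hypotheses lie on the boundary of the parameter space, so the chi-squared calibration of the likelihood ratio test does not apply. Theorem~1 of \citet{PTPR} gives the correct limit, and the tests in that paper are derived from it.

The theorem is obtained there by reference to Theorem~16.7 of \citet{vdV}. Since the assumptions provide no second derivative of the log-density, Taylor's formula is unavailable, and the cited result draws on a substantial amount of empirical process theory.

Our purpose is to prove the theorem directly. We keep its assumptions: consistency, convergence of the local parameter spaces, differentiability in quadratic mean (DQM) with non-singular information, and a Lipschitz condition. We obtain all of its conclusions, including those for local alternatives and for non-convex null hypotheses. The result is restated as Theorem~\ref{thm:main}; our contribution is the proof.

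\subsection{Hierarchical Archimedean copulas and boundary inference}

An Archimedean copula with generator $\psi$ has the form $\psi\{\psi^{-1}(u_1)+\dots+\psi^{-1}(u_k)\}$. A $d$-variate HAC places the variables at the leaves of a rooted tree and, at each of the $p$ internal nodes, applies an Archimedean copula to the values returned by the children. When all generators come from one family with parameter range $J\subseteq[0,\infty)$, the parameter space is
\begin{equation}\label{eq:Theta}
\Theta=\{\theta\in J^p:\ \theta_i\leqslant\theta_j\text{ whenever the internal node $j$ is a child of $i$}\}.
\end{equation}
If $\theta_i=\theta_j$ for such a pair, the two nodes can be merged without changing the copula. A structural hypothesis is a set $\Theta_\circ\subseteq\Theta$ built from these equalities by unions and intersections.

Likelihood theory for such problems goes back to \citet{Chernoff}. His argument and that of \citet{SelfLiang} are elementary, but use third derivatives. Concavity of the log-likelihood also permits short proofs \citep{HjortPollard}, but is not assumed here. Other treatments start from a uniform condition on the remainder in a local expansion, to be verified separately; see \citet{Geyer}, \citet{Andrews} and \citet{Ekvall}. In the same vein, \citet{Lee} simplify the derivation of the limit laws once a quadratic approximation is granted.

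Under the present assumptions, that approximation is the main difficulty, and the simplest complete treatment known to us is the one in \citet[Theorems~7.12 and~16.7]{vdV}. It has two branches. The root-$n$ rate is proved by peeling, that is, by summing probability bounds over dyadic shells (Theorem~5.52 and Corollary~5.53 there). The quadratic approximation is then made uniform on bounded sets through a functional central limit theorem for classes changing with $n$ (Theorem~19.28 and Lemma~19.31). Both branches rest on a bracketing maximal inequality (Lemma~19.34), proved by chaining with Bernstein's inequality and a truncation at every level.

\subsection{Objectives and paper organization}

Let $c_\theta$ be the density of the HAC $C_\theta$, and let $\ell_n(\theta)=\sum_{i=1}^n\ln c_\theta(U_i)$ be the log-likelihood of independent observations $U_1,\dots,U_n$ in $[0,1]^d$. Put $\Theta_\bullet=\Theta$ and let $*$ stand for either $\circ$ or $\bullet$. We study maximum likelihood estimators $\hat\theta_*$ over $\Theta_*$ and the statistic
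\[
L_n=2\{\ell_n(\hat\theta_\bullet)-\ell_n(\hat\theta_\circ)\}.
\]
We replace the two branches above by one estimate, and the maximal inequality by a comparison with a sum of $p$ Brownian motions. Apart from the central limit theorem and basic facts on integration and on weak convergence in Euclidean space, we use two results without proof. The first is the reflection identity $\E\max_{0\leqslant s\leqslant2}B(s)=\E|B(2)|$ for standard Brownian motion $B$. The second is that a finite convex function on $\R^p$ is differentiable Lebesgue-almost everywhere \citep[Theorem~25.5]{Rockafellar}.

The assumptions are listed in \S\ref{sec:assumptions}. In \S\ref{sec:tests} we state the theorem and three lemmas, and in \S\ref{sec:discussion} we compare the argument with the existing one. All proofs are in Appendix~\ref{app:proofs}.

Unless stated otherwise, probabilities and expectations refer to sampling from $C_\vartheta$, where $\vartheta$ is a fixed null parameter, and $U\sim C_\vartheta$. We write $\|\cdot\|$ for the Euclidean norm, $\rightsquigarrow$ for convergence in distribution, $\E f=\E f(U)$, $\nrm{f}=(\E f^2)^{1/2}$, and $\G f=n^{-1/2}\sum_{i=1}^n\{f(U_i)-\E f\}$.

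\section{Assumptions}\label{sec:assumptions}

We work under Assumptions~A and~B of \citet{PTPR}, with the definitions written out. The first set describes the model.

\begin{assumptions}\label{ass:A}
The copulas $C_\theta$, with $\theta$ in the set \eqref{eq:Theta}, are HACs on a fixed tree whose generators belong to a single one-parameter, completely monotone family. The null parameter $\vartheta\in\Theta_\circ$ is an interior point of $J^p$.
\end{assumptions}

The second set contains the regularity conditions.

\begin{assumptions}\label{ass:B}\leavevmode
\begin{enumerate}
\item[(i)] The estimators $\hat\theta_*$ are measurable maximizers of $\ell_n$ over $\Theta_*$, and they converge to $\vartheta$ in probability under $C_\vartheta$.
\item[(ii)] The sets $\A_{*n}=\sqrt n(\Theta_*-\vartheta)$ converge to sets $\A_*$. That is, each point of $\A_*$ is the limit of a sequence $t_n\in\A_{*n}$, and each cluster point of any sequence $t_n\in\A_{*n}$ belongs to $\A_*$.
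\item[(iii)] There is a score function $S:[0,1]^d\to\R^p$, with $I=\E SS^\top$ finite and non-singular, such that
\[
\int\Big(\sqrt{c_{\vartheta+x}}-\sqrt{c_\vartheta}-\tfrac12x^\top S\sqrt{c_\vartheta}\Big)^2=o(\|x\|^2)
\qquad\text{as }x\to0,\ \vartheta+x\in\Theta.
\]
\item[(iv)] There is a real-valued function $l$ with $\E l^2<\infty$ such that $|\ln c_\theta(u)-\ln c_{\theta'}(u)|\leqslant l(u)\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$ in some neighbourhood of $\vartheta$.
\end{enumerate}
\end{assumptions}

We set $\Sigma=I^{-1}$. By (ii), $\A_*=\{t:\operatorname{dist}(t,\A_{*n})\to0\}$, so $\A_*$ is closed and contains $0$. For union hypotheses, $\A_\circ$ need not be convex. By (iv), the densities with parameter near $\vartheta$ vanish at the same points, and we remove those points from the sample space.

DQM is required here only at $\vartheta$, rather than throughout a neighbourhood. The proof never evaluates the density outside $\Theta$, where $C_\theta$ need not be a copula.

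\section{Likelihood ratio tests}\label{sec:tests}

\subsection{The asymptotic distribution of $L_n$}

For $z,t\in\R^p$, let $q_z(t)=(z-t)^\top\Sigma^{-1}(z-t)$. The projections of a vector $Z$ onto the limiting local spaces are
\[
Z_\circ=\argmin_{t\in\A_\circ}q_Z(t),\qquad Z_\bullet=\argmin_{t\in\A_\bullet}q_Z(t).
\]
The following is Theorem~1 of \citet{PTPR}, with the convergence stated jointly. The null case is $h_n=0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:A} and~\ref{ass:B} hold. Suppose that $h_n\to h\in\R^p$ and $\vartheta_n'=\vartheta+h_n/\sqrt n\in\Theta$, and let $Z\sim\N(h,\Sigma)$. Then $Z_\circ$ and $Z_\bullet$ are almost surely unique and, under sampling from $C_{\vartheta_n'}$,
\begin{equation}\label{eq:main}
\big(\sqrt n(\hat\theta_\circ-\vartheta),\ \sqrt n(\hat\theta_\bullet-\vartheta),\ L_n\big)
\rightsquigarrow
\big(Z_\circ,\ Z_\bullet,\ q_Z(Z_\circ)-q_Z(Z_\bullet)\big).
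\end{equation}
In particular, $\sqrt n(\hat\theta_\bullet-\hat\theta_\circ)\rightsquigarrow Z_\bullet-Z_\circ$.
\end{theorem}

\subsection{A comparison with Brownian motion}

We need a single bound on an empirical process, and we apply it only once.

\begin{lemma}\label{lem:brownian}
Let $0\in V\subseteq[-1,1]^p$, and let $f_v$, $v\in V$, be measurable functions with $f_0=0$. Suppose that $|f_v-f_w|\leqslant K\|v-w\|^{1/2}$ pointwise for all $v,w\in V$, where $K\geqslant0$ is a real-valued function with $\E K^2<\infty$. Then, for every $n$,
\[
\E\sup_{v\in V}|\G f_v|\leqslant6p\,\nrm{K}.
\]
\end{lemma}

Bounds of this form are usually deduced from an entropy integral. We instead exchange the symmetrized observations, one at a time, for multiples of a process $B_1(1+v_1)+\dots+B_p(1+v_p)$. Its maximum over the cube is a sum of $p$ one-dimensional Brownian maxima. The exchange step, which we prove in full, is the contraction argument of \citet{MeirZhang} in the vector form due to \citet{Maurer}; see also \citet[Theorem~4.12]{LT}.

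\subsection{Quadratic approximation of the log-likelihood}

We first consider one observation. For $x$ near $0$ with $\vartheta+x\in\Theta$, let $g_x=\ln(c_{\vartheta+x}/c_\vartheta)$. The next lemma is classical; compare the proof of Theorem~5.39 in \citet{vdV}. We derive it directly from the identity $\E e^{g_x}=1$.

\begin{lemma}\label{lem:one}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}(iii)--(iv), $\E S=0$ and, as $x\to0$ with $\vartheta+x\in\Theta$,
\[
\nrm{g_x-x^\top S}=o(\|x\|),\qquad \E g_x=-\tfrac12x^\top Ix+o(\|x\|^2).
\]
\end{lemma}

For the full sample, define
\[
\Lambda_n(t)=\ell_n(\vartheta+t/\sqrt n)-\ell_n(\vartheta),\qquad
Q(z,t)=t^\top Iz-\tfrac12t^\top It=\tfrac12\{q_z(0)-q_z(t)\},
\]
and let $Z_n=\Sigma\,\G S$. Under the null, Lemma~\ref{lem:one} and the central limit theorem give $Z_n\rightsquigarrow\N(0,\Sigma)$.

\begin{lemma}\label{lem:quadratic}
Let Assumptions~\ref{ass:A} and~\ref{ass:B}(iii)--(iv) hold. For positive numbers $\delta_n\to0$, put $T_n=\{t\in\A_{\bullet n}:\|t\|\leqslant\delta_n\sqrt n\}$ and
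\[
\eta_n=\sup_{t\in T_n}\frac{|\Lambda_n(t)-Q(Z_n,t)|}{(1+\|t\|)^2}.
\]
Then $\E\eta_n\to0$.
\end{lemma}

\begin{remark}
The weight $(1+\|t\|)^2$ is taken from \citet{Andrews}, who assumes an approximation of this kind and deduces the rate of convergence from it, in the line of \citet{Chernoff} and \citet{Pollard}. Our observation is that the same weight also makes the approximation easy to prove. In the coordinate $v=t/(1+\|t\|)$, which ranges over a subset of the unit ball, the weighted remainder for one observation is both Lipschitz and uniformly small. The geometric mean of these two bounds is a H\"older condition of order $1/2$ whose constant tends to zero in $L^2$. This is what Lemma~\ref{lem:brownian} requires.
\end{remark}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:compare} shows what replaces each part of the existing proof. That proof could be shortened by using symmetrization and Dudley's entropy integral in place of bracketing, but it would still rest on chaining and exponential tail bounds. The argument given here uses only first and second moments to control the remainder. Its one finite net has a fixed mesh, and the size of the net is never estimated. All weak convergence takes place in Euclidean space.

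\begin{table}[ht]
\centering\small
\begin{tabular}{p{.2\textwidth}p{.37\textwidth}p{.33\textwidth}}
\toprule
Task & \citet{vdV} & Present proof\\
\midrule
Maximal inequality & Bernstein's inequality, bracketing, chaining with truncation & The exchange inequality \eqref{eq:exchange}\\[.5ex]
Uniform expansion & Pointwise local asymptotic normality and a functional central limit theorem & Lemma~\ref{lem:one} and one use of Lemma~\ref{lem:brownian}\\[.5ex]
Root-$n$ rate & A second use of the maximal inequality, summed over shells & The quadratic inequality \eqref{eq:rate}\\
\bottomrule
\end{tabular}
\caption{The main ingredients of the two proofs.}\label{tab:compare}
\end{table}

What we have not seen elsewhere is the proof of Lemma~\ref{lem:quadratic} by a change of coordinates and a Brownian comparison. The passage from that lemma to Theorem~\ref{thm:main} follows familiar lines. Almost sure uniqueness of the projections appears in \citet[Proposition~4.2]{Geyer}, and we prove it with the convex function used by \citet{Asplund}. The final change of measure is the usual proof of Le Cam's third lemma \citep[Theorem~6.6]{vdV}, specialized to our setting.

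The method relies on the parameter being finite-dimensional and on the Lipschitz condition, so it does not replace bracketing for criteria that are discontinuous in the parameter. As in \citet{PTPR}, the margins are known and consistency is assumed.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app:proofs}

The random suprema below are taken over subsets of $\R^p$, of functions that are continuous in the index. They therefore equal suprema over countable dense subsets and are measurable.

\subsubsection*{Proof of Lemma~\ref{lem:brownian}}

By monotone convergence, we may assume that $V$ is finite. Let $B_1,\dots,B_p$ be independent standard Brownian motions and put $Y_v=\sqrt{\pi/2}\,\sum_{j=1}^pB_j(1+v_j)$. A $\N(0,\sigma^2)$ variable has mean absolute value $\sigma\sqrt{2/\pi}$. Together with the reflection identity, this gives
\[
\E|Y_v-Y_w|=\Big(\sum_{j=1}^p|v_j-w_j|\Big)^{1/2}\geqslant\|v-w\|^{1/2},
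\qquad \E\max_vY_v\leqslant\sqrt2\,p.
\]
Take $U,U'\sim C_\vartheta$ with $U,U',Y$ independent, and put $D_v=f_v(U)-f_v(U')$ and $M=K(U)+K(U')$. Then $D_v-D_w\leqslant M\,\E|Y_v-Y_w|$. For any constants $a_v$,
\begin{equation}\label{eq:exchange}
\begin{aligned}
2\,\E\max_v(a_v+D_v)
&=\E\max_{v,w}(a_v+a_w+D_v-D_w)\\
&\leqslant\E\max_{v,w}(a_v+a_w+M|Y_v-Y_w|)\\
&=\E\max_{v,w}(a_v+a_w+MY_v-MY_w)=2\,\E\max_v(a_v+MY_v).
\end{aligned}
\end{equation}
The first and last equalities hold because the vectors $D$ and $MY$ have symmetric laws. The inequality is Jensen's, applied to $Y$ given $(U,U')$. The absolute value can be dropped because $v$ and $w$ may be interchanged.

Now take independent copies $(U_i,U_i',Y^i)$, $i=1,\dots,n$, with corresponding $D^i$ and $M_i$. Then
\begin{align*}
\sqrt n\,\E\max_v\G f_v
&\leqslant\E\max_v\sum_{i=1}^nD_v^i
\leqslant\E\max_v\sum_{i=1}^nM_iY_v^i\\
&=\E\Big\{\Big(\sum_{i=1}^nM_i^2\Big)^{1/2}\Big\}\,\E\max_vY_v
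\leqslant2\sqrt n\,\nrm{K}\cdot\sqrt2\,p.
\end{align*}
The first step is Jensen's inequality for the $U_i'$. In the second we replace $D^i$ by $M_iY^i$ for $i=1,\dots,n$ in turn, applying \eqref{eq:exchange} conditionally, with $a_v$ the sum of the other $n-1$ terms. The equality holds because, given the $M_i$, the Gaussian vector $\sum_iM_iY^i$ has the law of $(\sum_iM_i^2)^{1/2}Y$. The last step uses $\E M^2\leqslant4\E K^2$.

The same bound holds for $-f_v$. Since $f_0=0$, we have $\max_v|\G f_v|\leqslant\max_v\G f_v+\max_v\G(-f_v)$, and $4\sqrt2<6$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:one}}

By compactness of the unit sphere, it suffices to prove the two expansions along sequences for which $\alpha=\|x\|\to0$ and $x/\alpha$ converges, say to $y$. Write $g=g_x$, $\gamma=2(e^{g/2}-1)$ and $\xi=y^\top S$. Assumption~\ref{ass:B}(iii) gives $\gamma/\alpha\to\xi$ in $L^2$. Since $|g|\leqslant\alpha l$, we have $(\gamma-g)/\alpha\to0$ pointwise. Hence $g/\alpha\to\xi$ in probability, and also in $L^2$ because $|g/\alpha|\leqslant l$. This is the first expansion.

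Next, $\E e^g=1$ gives
\[
-\E g=\E(e^g-1-g)=\E\{\kappa(g)(g^2+\gamma^2)\},
\qquad
\kappa(s)=\frac{e^s-1-s}{s^2+4(e^{s/2}-1)^2},\quad\kappa(0)=\frac14.
\]
The function $\kappa$ is continuous and has finite limits at $\pm\infty$, so it is bounded. Since $\kappa(g)\to1/4$ pointwise and $(g^2+\gamma^2)/\alpha^2\to2\xi^2$ in $L^1$, we obtain $-\E g/\alpha^2\to\frac12\E\xi^2=\frac12y^\top Iy$. This is the second expansion.

Together, the expansions imply $x^\top\E S=o(\|x\|)$. Let $z\in\R^p$ satisfy $z_i<z_j$ whenever $j$ is a child of $i$. By Assumptions~\ref{ass:A}, $\vartheta+\varepsilon z\in\Theta$ for small $\varepsilon>0$, so $z^\top\E S=0$. These $z$ form an open set, which contains the vector of node depths. Thus $\E S=0$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:quadratic}}

Take $n$ so large that Assumption~\ref{ass:B}(iv) applies within distance $\delta_n$ of $\vartheta$. For $t\in T_n$, put $r_t=\sqrt n\,g_{t/\sqrt n}-t^\top S$, so that
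\[
\Lambda_n(t)-Q(Z_n,t)=\G r_t+\big\{n\,\E g_{t/\sqrt n}+\tfrac12t^\top It\big\}.
\]
By Lemma~\ref{lem:one}, there are numbers $\omega_n\to0$ such that, for all $t\in T_n$, the term in braces is at most $\omega_n\|t\|^2$ in absolute value and $\nrm{r_t}\leqslant\omega_n\|t\|$. Moreover $r_0=0$ and $|r_t-r_s|\leqslant m\|t-s\|$, where $m=l+\|S\|\in L^2$.

For $t\in T_n$, set
\[
a=\frac1{1+\|t\|},\qquad v=at,\qquad f_v=a^2r_t.
\]
Since $a=1-\|v\|$, the map $t\mapsto v$ is a bijection from $T_n$ onto a subset $V_n$ of the unit ball. We have $f_0=0$, $\nrm{f_v}\leqslant\omega_n$ and
\begin{equation}\label{eq:eta}
\eta_n\leqslant\omega_n+\sup_{v\in V_n}|\G f_v|.
\end{equation}

\emph{The functions $f_v$ are Lipschitz in $v$.} Let $s\in T_n$, $b=1/(1+\|s\|)$ and $w=bs$. By symmetry, assume $a\leqslant b$. Then $b-a\leqslant\|v-w\|$, $a\|s\|\leqslant b\|s\|\leqslant1$ and $a(t-s)=v-w+(b-a)s$. Therefore
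\begin{equation}\label{eq:lip}
\begin{aligned}
|f_v-f_w|&\leqslant a^2|r_t-r_s|+(b^2-a^2)|r_s|\\
&\leqslant m\big\{a\|v-w\|+(b-a)(2a+b)\|s\|\big\}\leqslant4m\|v-w\|.
\end{aligned}
\end{equation}

\emph{They are uniformly small.} Let $\rho_n=\sup_{v\in V_n}|f_v|\leqslant4m$ and fix $\varepsilon>0$. Cover the unit ball by $N$ sets of diameter at most $\varepsilon$, and choose a point of $V_n$ in each set that meets $V_n$. By \eqref{eq:lip}, $\rho_n$ is at most $4\varepsilon m$ plus the sum of $|f_v|$ over the chosen points. Hence $\nrm{\rho_n}\leqslant4\varepsilon\nrm{m}+N\omega_n$. As $N$ does not depend on $n$ and $\varepsilon$ is arbitrary, $\nrm{\rho_n}\to0$.

Multiplying \eqref{eq:lip} by the bound $|f_v-f_w|\leqslant2\rho_n$ gives $|f_v-f_w|^2\leqslant8m\rho_n\|v-w\|$. Lemma~\ref{lem:brownian} thus applies with $K=(8m\rho_n)^{1/2}$. By \eqref{eq:eta} and the Cauchy--Schwarz inequality,
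\[
\E\eta_n\leqslant\omega_n+6p\,\big(8\nrm{m}\nrm{\rho_n}\big)^{1/2}\to0,
\]
as claimed. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\emph{Uniqueness.} Minimizing $q_z$ is the same as maximizing $Q(z,\cdot)$, and the optimum over $\A_*$ is attained because $\A_*$ is closed and non-empty. The function $F(z)=\max_{t\in\A_*}Q(z,t)$ is finite, and it is convex as a maximum of affine functions. If $t$ attains the maximum at $z$, then $F(z')\geqslant Q(z',t)=F(z)+t^\top I(z'-z)$ for all $z'$. Wherever $F$ is differentiable, this forces $t=\Sigma\nabla F(z)$. Since $Z$ has a Lebesgue density, $Z_*=\Sigma\nabla F(Z)$ is almost surely unique and is a measurable function of $Z$.

\medskip
\emph{Rate.} We work under $C_\vartheta$ and put $\hat t_*=\sqrt n(\hat\theta_*-\vartheta)$. By consistency, we can choose $\delta_n\to0$ so slowly that $\delta_n\sqrt n\to\infty$ and that $\hat t_\circ,\hat t_\bullet\in T_n$ with probability tending to one. Let $\lambda>0$ be the smallest eigenvalue of $I$. By Lemma~\ref{lem:quadratic}, also $\eta_n\leqslant\lambda/8$ with probability tending to one. On these events, since $0\in\A_{*n}$,
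\begin{equation}\label{eq:rate}
0\leqslant\Lambda_n(\hat t_*)\leqslant\|IZ_n\|\,\|\hat t_*\|-\frac\lambda2\|\hat t_*\|^2+\frac\lambda4\big(1+\|\hat t_*\|^2\big),
\end{equation}
which implies $\|\hat t_*\|\leqslant1+4\|IZ_n\|/\lambda$. Thus $\hat t_*=O_P(1)$. Lemma~\ref{lem:quadratic} now gives
\begin{equation}\label{eq:plug}
\Lambda_n(t_n)=Q(Z_n,t_n)+o_P(1),
\end{equation}
both for $t_n=\hat t_*$ and for every bounded deterministic sequence $t_n\in\A_{\bullet n}$.

\medskip
\emph{The null limit.} The vectors $(Z_n,\hat t_\circ,\hat t_\bullet)$ are tight. Let $(Z,\tau_\circ,\tau_\bullet)$ be their limit in distribution along some subsequence, so that $Z\sim\N(0,\Sigma)$. By Assumption~\ref{ass:B}(ii) and compactness, $\sup\{\operatorname{dist}(t,\A_*):t\in\A_{*n},\ \|t\|\leqslant R\}\to0$ for each $R$. Hence $\operatorname{dist}(\hat t_*,\A_*)=o_P(1)$, and $\tau_*\in\A_*$ almost surely.

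Given $t\in\A_*$, choose $t_n\in\A_{*n}$ with $t_n\to t$. From $\Lambda_n(\hat t_*)\geqslant\Lambda_n(t_n)$ and \eqref{eq:plug}, we obtain $Q(Z,\tau_*)\geqslant Q(Z,t)$ almost surely. Letting $t$ run through a countable dense subset of $\A_*$ shows that $\tau_*=Z_*$ almost surely. All subsequential limits therefore have the same law, and
\begin{equation}\label{eq:null}
(Z_n,\hat t_\circ,\hat t_\bullet)\rightsquigarrow(Z,Z_\circ,Z_\bullet),\qquad Z\sim\N(0,\Sigma).
\end{equation}

\medskip
\emph{The statistic and local alternatives.} Denote the two sides of \eqref{eq:main} by $X_n$ and $X$, still under $C_\vartheta$ and with $Z\sim\N(0,\Sigma)$. Put $W_n=\exp\Lambda_n(h_n)$ and $W=\exp Q(Z,h)$. Since $L_n=2\{\Lambda_n(\hat t_\bullet)-\Lambda_n(\hat t_\circ)\}$, \eqref{eq:plug} and \eqref{eq:null} yield $(X_n,W_n)\rightsquigarrow(X,W)$. By the portmanteau theorem for non-negative continuous functions,
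\[
\liminf_{n\to\infty}\E\{\varphi(X_n)W_n\}\geqslant\E\{\varphi(X)W\}
\]
for every continuous $\varphi$ with values in $[0,1]$. For large $n$, $W_n$ is the density of the law of the sample under $C_{\vartheta_n'}$ with respect to its law under $C_\vartheta$. Likewise, $W$ is the density of $\N(h,\Sigma)$ with respect to $\N(0,\Sigma)$, evaluated at $Z$. In particular $\E W_n=\E W=1$, so applying the last display to $1-\varphi$ as well gives
\[
\E\{\varphi(X_n)W_n\}\to\E\{\varphi(X)W\}.
\]
The left side is the mean of $\varphi(X_n)$ under $C_{\vartheta_n'}$, and the right side is the mean of $\varphi(X)$ when $Z\sim\N(h,\Sigma)$. This proves \eqref{eq:main}. \qed

\end{document}
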